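# How Much Can a Division of Assets Cost? The Even Split in Two-Battlefield Team Blotto Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dividing a budget among agents who randomize independently can weaken the guarantees of a team. We ask how large this loss can be in the two-battlefield team Colonel Blotto game of Paarporn, Chandan, Alizadeh and Marden, where two sub-colonels share a budget $B$ against an enemy with budget $E>B$. For two battlefields of unit value, every division secures at least $2-E/B$. Our main result is that the even split secures exactly this amount, and is therefore a worst division, whenever $B/E\ge 16/23\approx0.696$. The even-split formula fails just below $9/13\approx 0.692$. An analogous result holds for unequal battlefields when their values differ by a factor less than two and the budgets are close enough. The factor two is sharp for that formula. Finally, for unit values and $n$ sub-colonels, we characterize the divisions whose relative loss vanishes as $B/E\to1$. Every division has this property when $n=2$, and almost none does when $n\ge4$.

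## I. Introduction

The operator of a multi-agent system cannot always choose how its assets are divided. Ownership, geography or organizational boundaries may fix each agent's share in advance. The operator then needs a guarantee that holds for every division, and would like to know which division is the most harmful.

Paarporn, Chandan, Alizadeh and Marden [1] introduced a model in which the division matters in a subtle way. Two sub-colonels with budgets $B_1+B_2=B$ independently allocate resources to the same two battlefields, against an enemy with budget $E>B$. They showed that the team's security value need not decrease as the division becomes more balanced. Their analysis identifies some divisions that lose nothing relative to a central commander and others that lose something. It does not quantify any positive loss.

This paper addresses the following question: "What does the worst division cost, and which division is it?" Since the value is non-monotonic, one might expect the answer to depend erratically on the budgets. Our main contribution is that, over a wide range, it does not. For unit battlefield values and $16/23\le B/E<1$, the minimum over all divisions is exactly $2-E/B$, and the even split attains it. The centralized value is a step function of $B/E$, whereas the value of the evenly divided team is smooth on this range. We also treat unequal battlefield values, and show that the protection enjoyed by two sub-colonels does not extend to larger teams.

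**Related works:** The centralized two-battlefield game was solved by Gross and Wagner [2], and its equilibria were characterized in [3]. The distributed security value is a team-maxmin value in the sense of [4]. Bounds on the cost of independent randomization over general classes of team games appear in [5], [6].

Our team strategies use the classical device of sharing out the digits of a uniform random variable. All factorizations of the uniform law arise in this way [7], [8], a fact that we use only for Theorem 3. The closest relative of our upper bound concerns loaded dice. Asgarli, Hartglass, Ostrov and Walden [9] found the pair of dice whose sum is closest to uniform in least squares. One of their dice uses only its two extreme faces, as one of our sub-colonels does. Their proof starts from an inequality of Moser and Wahab [10] between three point probabilities. Lemma 3 plays a similar role here, for tail probabilities at a random threshold. It relies on the "new better than used" property from reliability theory [11].

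## II. Model

### A. The centralized game

Blotto and Enemy have budgets $0<B<E$. They send $s\in[0,B]$ and $e\in[0,E]$ to battlefield 1, and the rest to battlefield 2. After relabeling and scaling, the battlefields have values $1$ and $\rho\ge1$. Blotto's payoff is
$$U(s,e)=W(s,e)+\rho\,W(B-s,E-e),$$
where $W(x,y)$ is $1$, $1/2$ or $0$ according as $x>y$, $x=y$ or $x<y$. A random allocation $S$ with distribution function $F$ secures $V(F)=\inf_e\mathbb E\,U(S,e)$. The *centralized security value* is $V^*=\sup_F V(F)$.

Let $d=E-B$ and $L=B/d$, and define
$$g(x)=\frac{\rho^x-1}{\rho-1},\qquad \Phi(x)=1-\frac1{g(x)},$$
with $g(x)=x$ when $\rho=1$. The function $g$ is increasing and satisfies $g(x+y)=g(x)+\rho^xg(y)$. The centralized value is the staircase [2]
$$V^*=\Phi(\lfloor L\rfloor+1).\tag{1}$$
The formula in [1] places integer values of $L$ on the lower step. With ties split evenly they belong to the upper step, as we verify after Lemma 2.

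### B. The team game

Sub-colonels 1 and 2 hold budgets $B_1\le B_2$ with $B_1+B_2=B$. They send independent random amounts $X\in[0,B_1]$ and $Y\in[0,B_2]$ to battlefield 1, so that $S=X+Y$. The *distributed security value* $V_d^*(B_1)$ is the supremum of $V(F)$ over all such pairs. The definition for $n$ sub-colonels is the same, with $n$ independent summands.

### C. An example and discussion

**Example 1.** Let $\rho=1$ and $B_1=B/2$. One sub-colonel tosses a fair coin and sends everything to the battlefield it selects. The other allocates uniformly at random. Then $S$ is uniform on $[0,B]$, and the team secures $2-E/B$.

This plan makes no use of $E$, and it is not always optimal. For $B=2$ and $E=3$ it secures $1/2$. If instead each sub-colonel sends its unit to battlefield 1 with probability $1/3$, the team secures $5/9$. The main work below is to rule out all such improvements once $B/E$ is slightly larger.

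## III. Main results

**Theorem 1.** *Let $\rho=1$ and $B<E$.*

*(a) Every division satisfies $V_d^*(B_1)\ge 2-E/B$.*

*(b) If $B/E\ge16/23$, then*
$$\min_{B_1\in[0,B/2]}V_d^*(B_1)=V_d^*(B/2)=2-E/B .$$

*(c) If $2/3\le B/E<9/13$, then $V_d^*(B/2)>2-E/B$.*

**Theorem 2.** *Let $\rho>1$, $B<E$ and $a=L/2$.*

*(a) Every division satisfies $V_d^*(B_1)\ge\Phi(L)$.*

*(b) If $\rho^{a-1}(2-\rho)\ge1$, then $\min_{B_1}V_d^*(B_1)=V_d^*(B/2)=\Phi(L)$.*

*(c) If $\rho^{a-1}(2-\rho)<1$ and $a\ge2$ is an integer, then*
$$V_d^*(B/2)=1-\frac{4}{(1+g(a+1))^2}>\Phi(L).$$

**Remark 1.** For $\rho=1$, Theorem 1(a) and (1) give
$$V^*-V_d^*(B_1)\le \frac{(E-B)^2}{BE}.$$
By Theorem 1(b), the even split attains this bound whenever $L\ge3$ is an integer.

For $1<\rho<2$, the condition of Theorem 2(b) holds once $B/E$ is close enough to $1$. For $\rho\ge2$, part (c) shows that $V_d^*(B/2)=\Phi(L)$ fails at ratios arbitrarily close to $1$. Parts (c) concern this formula only. They do not assert that some other division is worse than the even split.

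To describe larger teams, call $1=N_0<N_1<\cdots$ a *chain* if each $N_{j-1}$ divides $N_j$. Let $\mathbf e_1,\dots,\mathbf e_n$ be the unit vectors, and let $K_n$ be the set of vectors
$$\omega=\sum_{j\ge1}\Big(\frac1{N_{j-1}}-\frac1{N_j}\Big)\mathbf e_{i_j},\tag{2}$$
over all chains and all sequences $i_j\in\{1,\dots,n\}$.

**Theorem 3.** *Let $\rho=1$, and let $n\ge2$ sub-colonels hold fixed shares $\omega_1,\dots,\omega_n$ of $B$. As $E\downarrow B$, the ratio $(1-V_d^*)/(1-V^*)$ tends to $1$ if $\omega\in K_n$. Otherwise its lower limit exceeds $1$.*

*The set $K_2$ contains every division. For $n\ge3$, $K_n$ omits all divisions with $\max_i\omega_i<1/2$. For $n\ge4$, it has measure zero in the simplex.*

Our approach is as follows. We first express the security value through a concentration function and construct strategies for every division (Lemmas 1 and 2, Proposition 1). We then limit what two independent summands can achieve by testing them against a random threshold (Lemmas 3 and 4). This settles $B/E\ge4/5$ (Proposition 2). A threshold adapted to the team's strategy extends the equal-value result to $16/23$ (Lemma 5, Proposition 3). Uneven divisions and larger teams are treated last.

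Until the proof of Theorem 3, we choose units so that $d=1$, and hence $B=L$.

**Lemma 1.** *Let $D(t)=F(t)-\rho F(t-1)$ and $Q=\sup_{t\in\mathbb R}D(t)$. Then $V(F)=1-Q$.*

*Proof.* Blotto wins battlefield 1 when $S>e$ and battlefield 2 when $S<e-1$. Counting ties, the payoff at $e$ is $1-\frac12(D(e)+D(e-))\ge1-Q$.

Conversely, $D(0)\ge0$ and $D\le0$ outside $[0,E)$. Since $D$ is right-continuous, $Q$ is approached along continuity points of $D$ in $[0,E)$. ∎

We will repeatedly use two consequences of the definition of $Q$:
$$F(t)\le Q+\rho F(t-1)\ \text{ for all }t,\qquad F(t)\le Q\ \text{ for }t<1.\tag{3}$$

**Lemma 2.** *Suppose a feasible pair has a sum that is uniform on $[0,M]$, or uniform on $\{0,\frac1k,\dots,M-\frac1k\}$, where $k$ and $kM$ are positive integers. Then $V_d^*(B_1)\ge\Phi(M)$.*

*Proof.* Reweight the two laws by $\rho^x$ and $\rho^y$ and normalize. The supports are unchanged, and the law of the sum is reweighted by $\rho^s$.

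Put $t^+=t$ in the first case and $t^+=(\lfloor kt\rfloor+1)/k$ in the second. Then $F(t)=g(t^+)/g(M)$ on $[0,M)$, and $F(t)=0\ge g(t^+)/g(M)$ for $t<0$. Since $g(x)-\rho g(x-1)=1$, we get $D(t)\le1/g(M)$ for $t<M$. For $t\ge M$ we have $D(t)\le D(M-)$, because $F(M-)=1$. ∎

Taking $B_1=0$, $k=1$ and $M=\lfloor L\rfloor+1$ gives the lower bound in (1). Iterating (3) gives $1=F(L)\le Q\,g(\lfloor L\rfloor+1)$, which is the upper bound.

**Proposition 1.** *For every $\rho\ge1$ and every division, $V_d^*(B_1)\ge\Phi(L)$.*

*Proof.* Write $B_1/B=\sum_{j\in J}2^{-j}$, and let $\varepsilon_1,\varepsilon_2,\dots$ be independent fair bits. Set
$$X=B\sum_{j\in J}2^{-j}\varepsilon_j,\qquad Y=B\sum_{j\notin J}2^{-j}\varepsilon_j .$$
These are independent and feasible, and their sum is uniform on $[0,B]$. Apply Lemma 2. ∎

We turn to the converse. From here through Proposition 3, $X$ and $Y$ are arbitrary independent random variables in $[0,a]$, and $F$ and $Q$ refer to $S=X+Y$.

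**Definition 1.** A random variable $Z\in[0,a]$ with a density is an *admissible threshold* if, for all $x,y\in[0,a]$,
$$\mathbb P(Z\ge x+y)\le\mathbb P(Z\ge x)\,\mathbb P(Z\ge y),\tag{A-1}$$
$$\mathbb P(Z\le x+y-a)\le\mathbb P(Z\le x)\,\mathbb P(Z\le y).\tag{A-2}$$

Every $Z\in[0,a]$ with a log-concave density is admissible. Indeed, its survival function $T$ is log-concave [11] and $T(0)=1$, so $T(x+y)\le T(x)T(y)$. The same argument applied to $a-Z$ gives (A-2).

**Lemma 3.** *If $Z$ is admissible and independent of $(X,Y)$, then*
$$\sqrt{\mathbb P(S\le Z)}+\sqrt{\mathbb P(S>Z+a)}\le1 .$$

*Proof.* Let $u=\mathbb P(X\le Z)$ and $v=\mathbb P(Y\le Z)$. Integrate (A-1) and (A-2) against the product law of $(X,Y)$. Since $Z$ has no atoms, we obtain
$$\mathbb P(S\le Z)\le uv,\qquad \mathbb P(S>Z+a)\le(1-u)(1-v).$$
The Cauchy–Schwarz inequality completes the proof. ∎

Now let $a\ge1$, and put
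$$\sigma=\rho^a,\qquad p=\frac1{1+\sigma},\qquad q=1-p=\sigma p .$$
Note that $g(2a)=(1+\sigma)g(a)$. Let $\Theta$ be independent of $(X,Y)$, with density proportional to $\rho^{-s}$ on $[0,1]$. For $\tau\in[0,a-1]$, define
$$\alpha(\tau)=\sqrt{\mathbb P(S\le\tau+\Theta)},\qquad \gamma(\tau)=\sqrt{\mathbb P(S>\tau+\Theta+a)} .$$
These functions are continuous, and $\alpha+\gamma\le1$ by Lemma 3.

**Lemma 4.** *For every $\tau\in[0,a-1]$,*
$$Q\,g(a)\ge1-\gamma(\tau)^2-\sigma\alpha(\tau)^2.\tag{4}$$
*If $Q<1/g(2a)$, then $\alpha(0)>p$ or $\gamma(a-1)>q$. If in addition $a\ge2$, then $\alpha(0)>p$.*

*Proof.* Let $G(t)=\rho^{-t}F(t)$. By (3), $G(t)-G(t-1)\le Q\rho^{-t}$. Integrating over $[\tau+1,\tau+a+1]$ gives
$$\int_\tau^{\tau+1}\big(G(s+a)-G(s)\big)\,ds\le Q\int_{\tau+1}^{\tau+a+1}\rho^{-t}dt=\frac{Q\,g(a)}{\sigma}\int_\tau^{\tau+1}\rho^{-s}ds .$$
After normalization this reads $\mathbb EF(\tau+\Theta+a)-\sigma\,\mathbb EF(\tau+\Theta)\le Q\,g(a)$, which is (4).

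Assume $Q<1/g(2a)$, and suppose that $\alpha(0)\le p$ and $\gamma(a-1)\le q$. The closed sets $\{\alpha\le p\}$ and $\{\gamma\le q\}$ are then nonempty. They cover $[0,a-1]$ because $\alpha+\gamma\le p+q$, so they intersect. At a common point, (4) gives $Q\,g(a)\ge1-q^2-\sigma p^2=p$. Thus $Q\ge1/g(2a)$, a contradiction.

Finally, suppose that $a\ge2$ and $\gamma(a-1)>q$. Then $\mathbb P(S>2a-1)>q^2$. Also $\rho g(a)=g(a)+\sigma-1\ge1+\sigma$, so $\rho q^2\ge\sigma^2/g(2a)$. Hence
$$Q\ge D(2a)>1-\rho+\frac{\sigma^2}{g(2a)}=\frac1{g(2a)},$$
again a contradiction. ∎

**Proposition 2.** *Let $a\ge2$ and $\beta=2/(1+\sigma+g(a))$.*

*(i) If $g(a)\ge1+\sigma$, then $Q\ge1/g(2a)$.*

*(ii) If $g(a)<1+\sigma$, then $Q\ge\beta^2$, and $\beta^2<1/g(2a)$. When $a$ is an integer, some pair $X,Y$ attains $Q=\beta^2$.*

*Proof.* (i) If $Q<1/g(2a)$, then (3) and Lemma 4 give
$$Q\ge\alpha(0)^2>p^2\ge p/g(a)=1/g(2a),$$
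a contradiction.

(ii) The inequality $\beta^2<1/g(2a)$ is the AM–GM inequality for the distinct numbers $g(a)$ and $1+\sigma$. Suppose $Q<\beta^2$. Then $p<\alpha(0)<\beta$, by Lemma 4 and (3). The function $2x-(1+\sigma)x^2$ decreases for $x\ge p$. Therefore (4) and $\gamma\le1-\alpha$ yield
$$Q\,g(a)\ge2\alpha(0)-(1+\sigma)\alpha(0)^2\ge2\beta-(1+\sigma)\beta^2=\beta^2g(a),$$
a contradiction.

For integer $a$, let $w=1/\beta-1$, which lies in $(0,\sigma)$. Give $X$ mass $\beta\rho^j$ at $j=0,\dots,a-1$ and mass $\beta(\sigma-w)$ at $a$. Give $Y$ mass $\beta$ at $0$ and mass $\beta w$ at $a$. Both laws have total mass one. We have $\mathbb P(S=j)=\beta^2c_j$, where
$$c_j=\rho^j\ \ (0\le j\le a),\qquad c_{a+j}=w\rho^j\ \ (0<j<a),\qquad c_{2a}=w(\sigma-w).$$
Since $c_{j+1}\le\rho c_j$, the step function $D$ is nonincreasing on $[0,\infty)$. Hence $Q=D(0)=\beta^2$. ∎

For $\rho=1$ and $a<2$, the bound $Q>p^2=1/4$ no longer gives a contradiction. We replace the uniform threshold by a one-parameter family.

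**Lemma 5.** *Let $a=1+\theta$ with $1/7\le\theta<1$. There are admissible thresholds $Z_w\in[0,1)$, for $0<w\le1$, whose densities $\lambda_w$ depend continuously on $w$ in $L^1$, with $\lambda_1\equiv1$, and which have the following properties. If $w<1$ and $\lambda_w$ is extended with period $1$, then*
$$\lambda_w(s-\theta)\ge w\lambda_w(s)\quad\text{for all }s,\tag{5}$$
$$(1+w)(2-w+\pi_w)\le2a,\quad\text{where }\pi_w=\mathbb P(Z_w\ge1-\theta).\tag{6}$$

*Proof.* We split into two cases. In both, the continuity in $w$ and the identity $\lambda_1\equiv1$ are clear from the formulas.

*Case $\theta\ge1/2$.* Let $\nu=1/(1-\theta)\ge2$, and take $\lambda_w(s)\propto w^{\nu s}$ on $[0,1)$. This density is log-concave, so $Z_w$ is admissible. Inequality (5) holds on $[\theta,1)$ by monotonicity, and is an equality on $[0,\theta)$.

Here $\pi_w=1-(1-w)/(1-w^\nu)$. Since $(1-w^\nu)/\nu$ decreases in $\nu$, the left side of (6) satisfies
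$$4-(1-w)^2-\frac{1-w^2}{1-w^\nu}\le4-\frac2\nu=2a .$$

*Case $\theta<1/2$.* Let $\kappa=1/\theta\in(2,7]$ and $\ell=1-\theta$. Let $R$ have density proportional to $w^{-\kappa s}$ on $[0,1)$, and put $Z=Z_w=(R-\theta)\bmod1$. Thus $\lambda_w(s)\propto w^{-\kappa s}$ on the period $[-\theta,\ell)$. Inequality (5) is an equality on $[0,\ell)$. On $[-\theta,0)$ it follows from $\lambda_w(s-\theta)=\lambda_w(s+\ell)\ge\lambda_w(s)$.

To verify (A-1), let $T(x)=\mathbb P(Z\ge x)$ and $T_0(x)=\mathbb P(Z\ge x\mid Z<\theta)$, so that $T_0\le T$. The density has the same exponential shape on $[0,\theta)$ and on $[\ell,1)$. Hence $T_0$ is log-concave, and $T(\ell+z)=T(\ell)T_0(z)$ for $z\ge0$. For $y\ge\ell$ and $x\ge0$ this gives
$$T(x+y)\le T(y)T_0(x)\le T(y)T(x).\tag{7}$$
By symmetry, it remains to consider $x,y\le\ell$. On $[0,\ell]$ the function $T$ is positive and concave, hence log-concave. This settles the case $x+y\le\ell$. If $x+y>\ell$, then (7) and log-concavity give
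$$T(x+y)\le T(\ell)T(x+y-\ell)\le T(x)T(y).$$

Condition (A-2) is immediate if $\max(x,y)\ge1$. Otherwise,
$$\mathbb P(Z\le x+y-a)\le\mathbb P(R\le x+y-1)\le\mathbb P(R\le x)\,\mathbb P(R\le y)\le\mathbb P(Z\le x)\,\mathbb P(Z\le y).$$
The first step uses $Z\ge R-\theta$. The second uses the log-concave density of $R$. The third holds because the ratio of the density of $Z$ to that of $R$ is nonincreasing.

Finally, $\pi_w=\mathbb P(R<\theta)=(w^{-1}-1)/(w^{-\kappa}-1)$, so (6) is equivalent to
$$h(\kappa):=\kappa w(1-w)+(w^{-1}-w)\frac{\kappa}{w^{-\kappa}-1}\le2 .$$
The function $z/(e^z-1)$ is convex, so $h$ is convex, and it suffices to check $\kappa=2$ and $\kappa=7$. We have $h(2)=2-2(1-w)^2$, and
$$(1+w+\dots+w^6)\,\big(2-h(7)\big)=(1-w)^4(2+3w+2w^2)+7w^5(1+w)(1-w)^2\ge0 .\qquad∎$$

**Proposition 3.** *If $\rho=1$ and $a\ge8/7$, then $Q\ge1/(2a)$.*

*Proof.* For $a\ge2$ this is Proposition 2(i). Let $a=1+\theta<2$, and suppose $Q<1/(2a)$.

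Replacing $(X,Y)$ by $(a-X,a-Y)$ preserves $Q=\sup_tD(t)=\sup_tD(t-)$ and exchanges $\alpha(0)$ with $\gamma(a-1)$. By Lemma 4, we may therefore assume $\mathbb EF(Z_1)=\alpha(0)^2>1/4$. On the other hand, (3) gives $\mathbb EF(Z_w)\le Q<1/2$ for every $w$. By continuity, some $w\in(0,1)$ satisfies
$$\mathbb EF(Z_w)=\frac1{(1+w)^2}.$$
Lemma 3 now gives $\mathbb EF(Z_w+a)\ge1-w^2/(1+w)^2$. Consequently,
$$\mathbb EF(Z_w+a)-w\,\mathbb EF(Z_w)\ge\frac1{1+w}.\tag{8}$$

For $s\in[0,1)$, one or two applications of (3) give
$$F(s+a)\le F\big((s+\theta)\bmod1\big)+Q\big(1+\mathbf 1\{s\ge1-\theta\}\big).$$
The left side of (8) is therefore at most
$$Q(1+\pi_w)+\int_0^1\big(\lambda_w(s-\theta)-w\lambda_w(s)\big)F(s)\,ds\le Q(2-w+\pi_w),$$
where we used (5) and $F\le Q$ on $[0,1)$. By (6), $Q\ge1/(2a)$, a contradiction. ∎

*Proof of Theorems 1 and 2.* Parts (a) are Proposition 1, since $\Phi(L)=2-E/B$ when $\rho=1$. At the even split, both allocations lie in $[0,a]$ with $a=L/2$.

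The condition $B/E\ge16/23$ means $a\ge8/7$, so Lemma 1 and Proposition 3 give Theorem 1(b). For $\rho>1$, the condition $\rho^{a-1}(2-\rho)\ge1$ is equivalent to $g(a)\ge1+\sigma$. It forces $a\ge2$, because $\rho(2-\rho)\le1$. Since $\sigma+g(a)=g(a+1)$, Proposition 2 gives Theorem 2(b) and (c).

In Theorem 1(c) we have $1\le a<9/8$. Two independent Bernoulli$(1/3)$ allocations are feasible and give $Q=4/9<1/(2a)$. ∎

The same tools give exact values at some uneven divisions, and show that worst divisions are rare.

**Proposition 4.** *Let $b=B_2/d$.*

*(i) Suppose that $\rho=1$ and $b\ge8/7$, or that $\rho>1$ and $\rho^{b-1}(2-\rho)\ge1$. Then $V_d^*(B_1)\le\Phi(2b)$. Equality holds if, for some positive integer $k$, $kb$ is an integer and $B_2-B_1\le d/k$.*

*(ii) For fixed $d$ and $\rho$, and almost every $(B_1,B_2)$, we have $V_d^*(B_1)>\Phi(L)$.*

*Proof.* (i) Both allocations lie in $[0,b]$, so Proposition 2(i) or Proposition 3 applies. For equality, take $X$ uniform on $\{0,\frac1k,\dots,b-\frac1k\}$ and $Y$ uniform on $\{0,b\}$, and use Lemma 2.

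(ii) Write $\{x\}$ for the fractional part. Doubling is ergodic on the two-dimensional torus, and $(B_1,B_2)\mapsto(1/L,B_1/L)$ is a diffeomorphism for positive budgets. Hence, for almost every pair, some power of two $N>L$ satisfies
$$0<\{N/L\}<\frac1{3L},\qquad \frac13<\{NB_1/L\}<\frac23 .$$
Put $k=\lfloor N/L\rfloor$ and $m_i=\lfloor NB_i/L\rfloor$. Then $m_1+m_2=N-1$, so $m_1$ and $m_2$ have complementary binary digits. Also $kB_i>NB_i/L-1/3>m_i$.

Let sub-colonel $i$ keep each binary digit of $m_i$ independently with probability $1/2$, and allocate the result divided by $k$. This is feasible, and the sum is uniform on $\{0,\frac1k,\dots,\frac{N-1}k\}$. Lemma 2 gives $V_d^*(B_1)\ge\Phi(N/k)>\Phi(L)$. ∎

It remains to treat larger teams. Given a chain, let $\varepsilon_j$ be independent and uniform on $\{0,\dots,N_j/N_{j-1}-1\}$. Then $\sum_j\varepsilon_j/N_j$ is uniform on $[0,1]$. We use the following known converse.

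**Factorization theorem** ([7]; [8, Theorem 2.2]). *Let $\mu$ and $\mu'$ be probability measures on $[0,1]$ whose convolution is uniform on $[0,1]$. Then, for some chain and some index set $J$, they are the laws of $\sum_{j\in J}\varepsilon_j/N_j$ and $\sum_{j\notin J}\varepsilon_j/N_j$.*

Factorizations that end with a uniform factor are included here by expanding that factor in binary.

*Proof of Theorem 3.* Now normalize $B=1$ and let $d\to0$. By (1), $1-V^*\sim d$. By Lemma 1, $1-V(F)=\sup_t\mathbb P(t-d<S\le t)$.

If $\omega$ has the form (2), give digit $j$ to sub-colonel $i_j$. This is feasible and makes $S$ uniform. Hence $1-V^*\le1-V_d^*\le d$, and the ratio tends to $1$.

Conversely, suppose the ratio tends to $1$ along a sequence $d\to0$. Choose strategies with $1-V(F)\le(1+o(1))d$. Pass to a subsequence along which the sub-colonels' laws converge weakly to laws $\mu_i$ on $[0,\omega_i]$. An open interval $I$ is covered by $\lceil|I|/d\rceil$ half-open intervals of length $d$. Hence $\mu_1*\dots*\mu_n$ gives $I$ mass at most $|I|$. Being a probability measure on $[0,1]$, this convolution is uniform. In particular, $\max\operatorname{supp}\mu_i=\omega_i$ for every $i$.

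The characteristic function of the uniform law has a simple zero at $2\pi$. Choose $i$ with $\hat\mu_i(2\pi)=0$, and apply the factorization theorem to $\mu_i$ and the convolution of the other factors. Whichever measure contains the first digit has a characteristic function vanishing at $2\pi$. Since the zero is simple, that measure is $\mu_i$.

Removing this digit and scaling all factors by $N_1$ produces another $n$-fold factorization of the uniform law. Its vector $\omega'$ of support maxima satisfies
$$\omega=(1-1/N_1)\,\mathbf e_i+\omega'/N_1 .$$
Iterating gives (2).

Binary expansion shows that $K_2$ contains every division. The first term of (2) shows that $\max_i\omega_i\ge1/2$ on $K_n$.

For the last claim, the expansions in which $i_j$ is eventually constant give only countably many points. In any other expansion we can merge consecutive terms so that $i_j\ne i_{j+1}$ for all $j$. The first $r$ terms confine $\omega$ to a copy of the simplex scaled by $1/N_r$. The total relative volume of these copies is at most
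$$n(n-1)^{r-1}\Big(\sum_{m\ge2}m^{-(n-1)}\Big)^r .$$
For $n\ge4$ this tends to zero as $r\to\infty$, because
$$(n-1)\sum_{m\ge2}m^{-(n-1)}\le(n-1)2^{4-n}(\zeta(3)-1)<3/4 .\qquad∎$$

## IV. Numerical illustrations

The following values are exact evaluations of the results above, for $\rho=1$ and $E=50$. The first and last rows are the continuous versions of the instances simulated in [1].

| $B$ | Centralized value | Minimum over divisions | Largest loss |
|---|---|---|---|
| 36 | $2/3$ | $11/18$ | $1/18$ |
| 40 | $4/5$ | $3/4$ | $1/20$ |
| 42 | $5/6$ | $17/21$ | $1/42$ |

For $B=36$, the simulations in [1] suggested that $B_1=15$ recovers the centralized value, which the results there did not explain. Proposition 4(i), with $b=3/2$ and $k=2$, confirms this in the continuous game. The sub-colonels play uniformly on $\{0,7,14\}$ and $\{0,21\}$.

For $\rho=3/2$, Theorem 2(b) applies to every ratio $0.85\le B/E<1$. For $\rho=2$, $B=40$ and $E=50$, Theorem 2(c) gives the even split the value $15/16$. This lies strictly between the universal guarantee $14/15$ and the centralized value $30/31$.

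## V. Conclusion

We determined the largest loss that a division between two sub-colonels can cause, for equal battlefields with $16/23\le B/E<1$ and for unequal battlefields under the condition of Theorem 2(b). In these regimes, the expectation that balance is harmful is correct in a global sense: although the value need not be monotonic in the division, no division is worse than the even split.

Several questions remain. We have not identified the worst division when one battlefield is worth at least twice the other. For equal battlefields, the least ratio beyond which the even-split formula always holds is located only within $[9/13,16/23]$. Finally, the covering argument for Theorem 3 fails at $n=3$, since $2(\zeta(2)-1)>1$, and we do not know whether $K_3$ has positive area.
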